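# An Exact Calibration Analysis of Convex Surrogates for Adversarial Robustness

Claude

*Autonomous unpublished manuscript*

**Abstract.** Supremum-based convex losses are known not to be $\mathcal H$-calibrated for the adversarial $0/1$ loss on the usual hypothesis sets. We determine how far this negative result extends. A compact symmetric hypothesis set admits a calibrated convex loss if and only if its flattest hypotheses are robust, and in that case a hinge loss is calibrated. Normalized affine functions are an example. For hypothesis sets without approximation error, we also characterize $\mathcal H$-consistency, by a condition on pairs of points. If the distribution has a density, a minimizing sequence can fail only by tending to zero uniformly on a ball. A lower bound on $\max\{|f|,\|\nabla f\|\}$ prevents this and makes the hinge loss consistent, whether or not the adversarial Bayes classifier is unique.

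## 1. Introduction

Small perturbations of an input can change the prediction of an accurate classifier (Szegedy et al., 2014). The standard defense minimizes the supremum of a convex loss over a ball around each example (Madry et al., 2018). The theory of these surrogates is largely negative.

Bao et al. (2020) and Awasthi et al. (2021a) gave the first negative calibration results for convex losses. Awasthi et al. (2021b) extended them to non-uniform calibration. They rule out supremum-based convex losses by three separate arguments: one for unit-norm linear models, one for generalized linear models, and one for hypothesis sets containing the zero function. Awasthi et al. (2022) rule out non-trivial $\mathcal H$-consistency bounds, again for sets containing zero.

For the family of all measurable functions, Meunier et al. (2022) showed that convex losses fail on sequences that oscillate while tending to zero. Frank and Niles-Weed (2023) characterized the consistent losses, none of which is convex.

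The positive results in this line of work restrict the distribution. For distributions with a density, Frank (2024) proved that a convex loss is consistent if and only if the adversarial Bayes classifier is unique up to degeneracy. The bounds of Frank (2025) require this uniqueness or a noise condition, and otherwise retain an additive term.

We ask the complementary question: *for which hypothesis sets is a convex loss calibrated, and for which is it consistent?*

**Our Contributions.** Theorem 7 answers the first question for all bounded symmetric sets. One obstruction explains the three negative results of Awasthi et al. (2021b) and gives new ones (Corollary 6). It disappears when an intercept is included in the normalization of a linear model (Corollary 9).

Theorem 12 answers the second question for sets without approximation error and classically calibrated losses. Corollary 14 shows that, for every distribution and all but countably many radii, the failure found by Meunier et al. is the only possible one. Calibration at all radii then implies consistency at those radii (Corollary 15). Theorem 16 applies these results to a normalized family of smooth functions, with a square-root bound of optimal order. It needs no realizability, uniqueness or noise assumption.

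## 2. Preliminaries

Let $B(x,\delta)$ be the closed Euclidean ball in $\mathbb R^d$. The input space is $\mathcal X=B(0,1)$, the labels are $\mathcal Y=\{-1,+1\}$, and the perturbation radius is $\gamma\in(0,1)$. A hypothesis set $\mathcal H$ is a subset of $\mathcal H_{\rm all}$, the bounded Borel functions on $D=B(0,2)$. It is *symmetric* if $-\mathcal H=\mathcal H$.

For a loss $\ell$ and a distribution $P$ on $\mathcal X\times\mathcal Y$, the risk and the inner risk are
$$\mathcal R_\ell(f)=\mathbb E_P[\ell(f,x,y)],\qquad \mathcal C_\ell(f,x,\eta)=\eta\,\ell(f,x,+1)+(1-\eta)\,\ell(f,x,-1).$$
We write $\mathcal R^*_{\ell,\mathcal H}=\inf_{\mathcal H}\mathcal R_\ell$ and $\Delta\mathcal C_\ell(f,x,\eta)=\mathcal C_\ell(f,x,\eta)-\inf_{g\in\mathcal H}\mathcal C_\ell(g,x,\eta)$.

**Definition 1 ($\mathcal H$-Consistency).** A loss $\ell_1$ is *$\mathcal H$-consistent for $P$* with respect to $\ell_2$ if every sequence in $\mathcal H$ with $\mathcal R_{\ell_1}(f_n)\to\mathcal R^*_{\ell_1,\mathcal H}$ also has $\mathcal R_{\ell_2}(f_n)\to\mathcal R^*_{\ell_2,\mathcal H}$. It is *$\mathcal H$-consistent* if this holds for all $P$.

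**Definition 2 ($\mathcal H$-Calibration; Steinwart, 2007).** A loss $\ell_1$ is *$\mathcal H$-calibrated* with respect to $\ell_2$ if, for all $x\in\mathcal X$, $\eta\in[0,1]$ and $\epsilon>0$, there is $\delta>0$ such that every $f\in\mathcal H$ with $\Delta\mathcal C_{\ell_1}(f,x,\eta)<\delta$ has $\Delta\mathcal C_{\ell_2}(f,x,\eta)<\epsilon$. The calibration is *uniform* if $\delta$ depends only on $\epsilon$.

Calibration is therefore consistency for the distributions whose input marginal is a point mass.

## 3. Adversarially Robust Classification

The *adversarial margin* of $f$ is $m_f(x,y)=\inf_{z\in B(x,\gamma)}yf(z)$. It is universally measurable, and we work with completed measures. The target loss and its surrogates are
$$\ell_\gamma(f,x,y)=\mathbb 1_{m_f(x,y)\le0},\qquad \tilde\phi(f,x,y)=\sup_{z\in B(x,\gamma)}\phi(yf(z)),$$
where $\phi\colon\mathbb R\to\mathbb R_+$ is convex. Calibration and consistency always refer to $\ell_\gamma$. We abbreviate $\mathcal R_{\ell_\gamma}$ to $\mathcal R_\gamma$, and write $\mathcal R^*_\gamma$ and $\mathcal R^*_{\tilde\phi}$ for the infima over $\mathcal H_{\rm all}$.

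We call $\phi$ *classical* if it is convex, non-increasing, and differentiable at $0$ with $\phi'(0)<0$. These are the non-increasing convex losses that are calibrated without an adversary (Bartlett et al., 2006). They include the hinge, logistic and exponential losses, and they satisfy $\tilde\phi=\phi(m_f)$.

We describe the range of $f$ on $B(x,\gamma)$ by its center $c=c(f,x)$ and its *oscillation* $r=r(f,x)$:
$$\inf_{B(x,\gamma)}f=c-r,\qquad \sup_{B(x,\gamma)}f=c+r.$$

**Definition 3 (Least Oscillations).** A hypothesis is *robust at $x$* if $|c|>r$. Let $\omega_{\rm rob}(x)$ and $\omega_{\rm non}(x)$ be the infima of $r(f,x)$ over the robust and the non-robust $f\in\mathcal H$, respectively, with $\inf\emptyset=+\infty$.

Following Awasthi et al. (2021b), we call $x$ *distinguishing* if $\mathcal H$ contains hypotheses of both signs that are robust at $x$.

**Definition 4 (Collapse).** Let $B=B(z,\delta)$ with $z\in\mathcal X$ and $0<\delta<1$. The set $\mathcal H$ *collapses on $B$* if $\inf_{f\in\mathcal H}\sup_B|f|=0$. It is *closed at zero* if it contains a function vanishing on $B$ whenever it collapses on $B$.

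Every set that is compact in the supremum norm is closed at zero. We will consider the following sets, where $\kappa>0$:

- linear models, $\mathcal H_{\rm lin}=\{x\mapsto w\cdot x:\|w\|=1\}$;
- generalized linear models, $\mathcal H_g=\{x\mapsto g(w\cdot x)+b:\|w\|=1,\ |b|\le G\}$, with $g$ non-decreasing;
- normalized affine models, $\mathcal H^\kappa_{\rm aff}=\{x\mapsto w\cdot x+b:\|w\|^2+b^2=\kappa^2\}$;
- transverse functions, $\mathcal H^\kappa_{\rm tr}=\{f\in C^1(D):\max\{|f|,\|\nabla f\|\}\ge\kappa\text{ on }D\}$.

The last condition is known in geometry as quantitative transversality (Donaldson, 1996).

## 4. $\mathcal H$-Calibration Analysis

### 4.1. Negative results

Convex losses fail as soon as non-robust hypotheses can be as flat as robust ones.

**Theorem 5.** *Let $\mathcal H$ be any hypothesis set with a distinguishing point $x$ such that $\omega_{\rm non}(x)\le\omega_{\rm rob}(x)$. Then $\tilde\phi$ is not $\mathcal H$-calibrated for any convex $\phi$.*

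**Corollary 6.** *No supremum-based convex loss is $\mathcal H$-calibrated in the following cases:*

1. *Some $f\in\mathcal H$ vanishes on $B(x,\gamma)$ for a distinguishing $x$.*
2. *$\mathcal H$ has a distinguishing point and is closed under adding constants.*
3. *$\mathcal H=\{x\mapsto w\cdot x:N(w)=1\}$, where $N$ is any norm and $d\ge2$.*
4. *$\mathcal H=\mathcal H_g$, with $g(-\gamma)+G>0>g(\gamma)-G$.*

The proofs are in Appendix A.1. Parts 1, 3 and 4 contain the results of Awasthi et al. (2021b, Section 4.1.2), and they do not require $\phi$ to be monotone.

### 4.2. Positive results

#### 4.2.1. A characterization

**Theorem 7.** *Let $\mathcal H$ be symmetric, with $|f|\le\rho$ for all $f\in\mathcal H$. The following are equivalent.*

1. *$\tilde\phi$ is $\mathcal H$-calibrated for some convex $\phi$.*
2. *$\tilde\phi$ is $\mathcal H$-calibrated for the hinge loss $\phi(u)=(\rho-u)_+$.*
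3. *Every distinguishing $x$ satisfies both conditions below.*
   - *(a) $\omega_{\rm rob}(x)<\omega_{\rm non}(x)$.*
   - *(b) If $\mathcal H$ collapses on $B(x,\gamma)$, then the infimum of $r/|c|$ over the hypotheses robust at $x$ is zero.*

*If $\mathcal H$ is closed at zero, then (b) follows from (a).*

The proof is also in Appendix A.1. For compact symmetric sets, the obstruction in Theorem 5 is thus the only one.

#### 4.2.2. Normalized hypothesis sets

Constant functions have no oscillation. If $\mathcal H$ contains one, it is enough to prevent collapse.

**Theorem 8.** *Let $\mathcal H$ be symmetric and contain a constant function. Suppose that $|f|\le\rho$ and $\sup_{B(x,\gamma)}|f|\ge t>0$ for all $f\in\mathcal H$ and $x\in\mathcal X$. Let $\phi$ be classical, and set $\sigma=-\phi'(0)$ and $\xi=\max_{|u|\le\rho}(\phi(u)-\phi(0)+\sigma u)$. Then, for all $f,x,\eta$,*
$$\Delta\mathcal C_{\tilde\phi}(f,x,\eta)\ge(\sigma t-2\xi)\,\Delta\mathcal C_{\ell_\gamma}(f,x,\eta).$$

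**Corollary 9.**

1. *For every classical $\phi$, the loss $\tilde\phi$ is uniformly $\mathcal H^\kappa_{\rm aff}$-calibrated when $\kappa$ is small enough. It suffices that $\kappa\le\rho/\sqrt5$ for $(\rho-u)_+$, and that $\kappa\le\gamma/4$ for $\log(1+e^{-u})$.*
2. *Fix a network architecture with a real-analytic activation and an affine output layer. Let $\mathcal H$ consist of its networks with parameters in $[-W,W]$ and $\sup_{\mathcal X}|f|\ge\kappa$, where $0<\kappa\le W$. Then the supremum-based hinge loss of Theorem 7 is uniformly $\mathcal H$-calibrated.*

The proofs are in Appendix A.2. Part 2 fails for ReLU networks. If $\kappa\le1\le W$, the set then contains $x\mapsto(x_1)_+$, which vanishes on $B(-e_1,\gamma)$.

## 5. $\mathcal H$-consistency

Calibration alone does not give consistency on $\mathcal H^\kappa_{\rm aff}$. Put mass $1-q$ on $(0,+1)$ and mass $q$ on $(e_1,-1)$, with $0<q<\gamma<\frac12$. For $\kappa\le\rho/\sqrt5$, the hinge risk is $\rho-(1-2q)b+qw_1+\gamma\|w\|$. Its minimizer is constant, although zero adversarial error is attainable. We therefore turn to sets without approximation error.

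**Definition 10.** The set $\mathcal H$ is *rich for $\phi$* at radius $\gamma$ if $\mathcal R^*_{\tilde\phi,\mathcal H}=\mathcal R^*_{\tilde\phi}$ for every $P$. Given $P$, let
$$\Omega(\delta)=\mathcal R^*_\gamma-\mathcal R^*_{\gamma-\delta},\qquad 0\le\delta\le\gamma.$$
We call $\gamma$ a *continuity radius* of $P$ if $\Omega(\delta)\to0$ as $\delta\downarrow0$.

**Proposition 11.** *For every $P$, all but countably many $\gamma$ are continuity radii, and $\sup_{\delta>0}\Omega(\delta)/\delta<\infty$ for almost every $\gamma$. The first property holds for all $\gamma$ if the input marginal has a density. The second holds for all $\gamma$ if that density is bounded.*

### 5.1. A characterization

For two inputs $x,x'$, we measure how narrowly a hypothesis can misclassify both $(x,+1)$ and $(x',-1)$:
$$\operatorname{gap}(x,x')=\inf\{-m_f(x,+1)-m_f(x',-1):f\in\mathcal H,\ m_f(x,+1)\le0,\ m_f(x',-1)\le0\}.$$
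This extends the quantity of Section 4, since $\operatorname{gap}(x,x)=2\omega_{\rm non}(x)$.

**Theorem 12.** *Let $\phi$ be classical and let $\mathcal H$ be rich for $\phi$ at radius $\gamma$.*

1. *$\tilde\phi$ is $\mathcal H$-consistent if and only if $\operatorname{gap}(x,x')>0$ whenever $\|x-x'\|\le2\gamma$.*
2. *$\tilde\phi$ is $\mathcal H$-consistent for every $P$ having $\gamma$ as a continuity radius if and only if $\operatorname{gap}(x,x')>0$ whenever $\|x-x'\|<2\gamma$.*

To state a quantitative version, let
$$J(t)=\tfrac12\big(\phi(t)+\phi(-t)\big)-\phi(0).$$
For classical losses, $J(t)=o(t)$ as $t\downarrow0$. For $\phi(u)=(1-u)_+$, the function $J$ vanishes on $[0,1]$.

**Theorem 13.** *Let $\phi$ be classical, $t>0$ and $0<\delta\le\gamma$. Suppose that $f\in\mathcal H_{\rm all}$ satisfies $\sup_{B(z,\delta)}|f|\ge t$ for all $z\in\mathcal X$. Then, for every $P$,*
$$\mathcal R_\gamma(f)-\mathcal R^*_\gamma\le\frac{\mathcal R_{\tilde\phi}(f)-\mathcal R^*_{\tilde\phi}+J(t)}{\phi(0)-\phi(t)}+\Omega(\delta).$$

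The assumption concerns only the learned function, and not the unknown distribution.

**Corollary 14.** *Let $\phi$ be classical and let $\gamma$ be a continuity radius of $P$. If $\mathcal R_{\tilde\phi}(f_n)\to\mathcal R^*_{\tilde\phi}$, then either $\mathcal R_\gamma(f_n)\to\mathcal R^*_\gamma$, or a subsequence of $(f_n)$ tends to zero uniformly on a fixed ball centered in $\mathcal X$.*

**Corollary 15.** *Let $\phi$ be classical. Let $\mathcal H$ be closed at zero and rich for $\phi$ at every radius. The following are equivalent.*

1. *$\tilde\phi$ is $\mathcal H$-calibrated at every radius.*
2. *$\tilde\phi$ is $\mathcal H$-consistent for every $P$ at each of its continuity radii.*
3. *$\mathcal H$ collapses on no ball.*

The proofs are in Appendices A.3 and A.4.

### 5.2. Normalized hypothesis sets

The conditions of Corollary 15 can hold only if $\phi$ is affine near $0$. Otherwise $J>0$ on $(0,\infty)$. The inequality $\mathcal C_{\tilde\phi}(f,x,\frac12)\ge\max\{\phi(-r),\phi(0)+J(|c|)\}$ then forces every rich set to collapse. For such losses, we let the normalization weaken along the sequence.

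**Theorem 16.**

1. *Let $\phi(u)=(1-u)_+$ and $0<\kappa\le1$. Then $\mathcal H^\kappa_{\rm tr}$ is rich for $\phi$ at every radius and satisfies the three conditions of Corollary 15. If $\Omega(\delta)\le L\delta$ for all $\delta$, with $L>0$, then every $f\in\mathcal H^\kappa_{\rm tr}$ satisfies*
$$\mathcal R_\gamma(f)-\mathcal R^*_\gamma\le2\sqrt{\frac{L\Delta}{\kappa}}+\frac{\Delta}{\kappa\gamma},\qquad \Delta=\mathcal R_{\tilde\phi}(f)-\mathcal R^*_{\tilde\phi,\mathcal H^\kappa_{\rm tr}}.$$
2. *Let $\phi$ be any classical loss and let $\gamma$ be a continuity radius of $P$. Suppose that $\kappa_n\downarrow0$ and that $f_n\in\mathcal H^{\kappa_n}_{\rm tr}$ minimizes $\mathcal R_{\tilde\phi}$ over $\mathcal H^{\kappa_n}_{\rm tr}$ up to $o(\kappa_n)$. Then $\mathcal R_\gamma(f_n)\to\mathcal R^*_\gamma$.*

*Both parts remain true if $\mathcal H^\kappa_{\rm tr}$ is intersected with a dense subset of $C^1(D)$.*

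The last statement covers one-hidden-layer networks of unrestricted width with biases and a smooth non-polynomial activation, since these are dense in $C^1(D)$ (Pinkus, 1999, Theorem 4.1).

The normalization cannot be omitted. If the label is uniform and independent of the input, then $f=0$ minimizes $\mathcal R_{\tilde\phi}$ exactly and has excess adversarial error $\frac12$.

Finally, the continuity assumption and the square root are both needed for $\mathcal H^\kappa_{\rm tr}$. Other sets of continuous functions are consistent without any exception.

**Proposition 17.** *Let $\phi(u)=(1-u)_+$.*

1. *Let $\gamma<\frac12$ and $\kappa\le1$. For some $P$, a minimizer of $\mathcal R_{\tilde\phi}$ over $\mathcal H^\kappa_{\rm tr}$ has excess adversarial error $\frac12$. For every $L>0$ and all small $\Delta>0$, there are $P$ with $\Omega(\delta)\le L\delta$ and $f\in\mathcal H^\kappa_{\rm tr}$ with excess surrogate risk at most $\Delta$ and excess adversarial error $\sqrt{L\Delta/(2\kappa)}$.*
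2. *For every $\gamma$, there is a rich symmetric set $\mathcal H$ of continuous functions for which $\tilde\phi$ is $\mathcal H$-consistent.*

The proofs are in Appendix A.5.

## 6. Conclusion

Whether a convex adversarial surrogate fails depends on the hypothesis set. For bounded symmetric sets, calibration is decided by the flattest hypotheses. For rich sets, consistency is decided by pairs of points, and preventing collapse suffices at every continuity radius. The normalized sets in our positive results are not convex, and we make no claim about the cost of optimizing over them. Characterizing consistency in the presence of approximation error is beyond the scope of these results.

## Appendix A. Deferred Proofs

### A.1. Proof of Theorem 5, Corollary 6 and Theorem 7

Write $\theta=2\eta-1$. The inner $\ell_\gamma$-risk is $1$ if $|c|\le r$, is $1-\eta$ if $c>r$, and is $\eta$ if $c<-r$. At a distinguishing point this gives, as in Awasthi et al. (2021b),
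$$\Delta\mathcal C_{\ell_\gamma}(f,x,\eta)=\begin{cases}\max\{\eta,1-\eta\}&\text{if }f\text{ is not robust},\\ |\theta|&\text{if }f\text{ is robust and }\theta c<0,\\ 0&\text{otherwise.}\end{cases}\tag{1}$$
A convex function on $\mathbb R$ has the same supremum on a bounded set and on its closed convex hull. Hence
$$\mathcal C_{\tilde\phi}(f,x,\eta)=\eta\max_{|s|\le r}\phi(c+s)+(1-\eta)\max_{|s|\le r}\phi(-c+s).\tag{2}$$
Note also that $\sup_{B(x,\gamma)}|f|=|c|+r$.

**Proof of Theorem 5.** Let $Q(c,r)$ be the right side of (2) at $\eta=\frac12$. It is continuous and non-decreasing in $r$. It is convex and even in $c$, so it is non-decreasing in $|c|$. Thus $Q(c,r)\le Q(r,r)$ for non-robust hypotheses, and $Q(c,r)\ge Q(r,r)$ for robust ones. Since $\omega_{\rm non}\le\omega_{\rm rob}<\infty$,
$$\inf_{f\text{ non-robust}}Q(c,r)\le Q(\omega_{\rm non},\omega_{\rm non})\le Q(\omega_{\rm rob},\omega_{\rm rob})\le\inf_{f\text{ robust}}Q(c,r).$$
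So some sequence of non-robust hypotheses has $\Delta\mathcal C_{\tilde\phi}\to0$. By (1), it has $\Delta\mathcal C_{\ell_\gamma}=\frac12$. ∎

**Proof of Corollary 6.** We check the assumption of Theorem 5.

1. Here $\omega_{\rm non}(x)=0$.
2. The hypothesis $f-c(f,x)$ is non-robust and has the same oscillation as $f$.
3. The oscillation is $\gamma\|w\|$. Let $w^*$ minimize it subject to $N(w)=1$, and let $x$ be a unit vector orthogonal to $w^*$. Weights parallel to $\pm x$ are robust at $x$, and $w^*$ is not.
4. The point $0$ is distinguishing, and all hypotheses have the same oscillation there. The admissible bias $b=-g(\gamma)$ gives a non-robust one. ∎

**Proof of Theorem 7.** The implication 2 ⇒ 1 is immediate.

*1 ⇒ 3.* Condition (a) follows from Theorem 5. Suppose that (b) fails at $x$. Then $\mathcal H$ collapses on $B(x,\gamma)$, and there is $\theta\in(0,1)$ with $r\ge\theta|c|$ for all robust hypotheses. The same inequality holds for non-robust ones. Take $\eta=(1+\theta)/2$ and $s=-\theta c$ in (2). Jensen's inequality gives
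$$\mathcal C_{\tilde\phi}(f,x,\eta)\ge\phi(\theta c+s)=\phi(0)\qquad\text{for all }f\in\mathcal H.$$
Choose $f_n\in\mathcal H$ tending to zero uniformly on $B(x,\gamma)$. By symmetry, we may assume $c(f_n,x)\le0$. Then $\mathcal C_{\tilde\phi}(f_n,x,\eta)\to\phi(0)$, whereas $\Delta\mathcal C_{\ell_\gamma}(f_n,x,\eta)\ge\theta$ by (1). This contradicts calibration.

*3 ⇒ 2.* If $x$ is not distinguishing, then by symmetry no hypothesis is robust at $x$, and $\Delta\mathcal C_{\ell_\gamma}=0$. Let $x$ be distinguishing. Replacing $(f,\eta)$ by $(-f,1-\eta)$ if necessary, we may assume $\theta\ge0$. The hinge loss is affine on $[-\rho,\rho]$, so its inner risk is
$$\mathcal C(f)=\rho+r-\theta c.$$
By (1), it suffices to bound $\Delta\mathcal C_{\tilde\phi}$ away from zero in two cases.

First, let $f$ be non-robust. By (a) and symmetry, there is $g\in\mathcal H$ whose center and oscillation satisfy $c_g>r_g$ and $r_g<\omega_{\rm non}(x)$. Since $c\le r$,
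$$\mathcal C(f)-\mathcal C(g)\ge(1-\theta)(r-r_g)+\theta(c_g-r_g)\ge\min\{\omega_{\rm non}(x)-r_g,\ c_g-r_g\}>0.$$

Second, let $\theta>0$ and $c<-r$. If $\mathcal H$ does not collapse on $B(x,\gamma)$, then
$$\mathcal C(f)-\mathcal C(-f)=2\theta|c|\ge\theta\inf_{\mathcal H}(|c|+r)>0.$$
If it collapses, then (b) and symmetry give $h\in\mathcal H$ with $\theta c_h>r_h$. In that case $\mathcal C(f)\ge\rho>\mathcal C(h)$.

Finally, if $\mathcal H$ is closed at zero, collapse on $B(x,\gamma)$ gives $\omega_{\rm non}(x)=0$, which (a) excludes. ∎

### A.2. Proof of Theorem 8 and Corollary 9

**Proof of Theorem 8.** The set $\mathcal H$ contains constants $\pm\beta$ with $\beta\ge t$, so every point is distinguishing. Again assume $\theta\ge0$. On $[-\rho,\rho]$ we have $0\le\phi(u)-\phi(0)+\sigma u\le\xi$. Therefore
$$0\le\mathcal C_{\tilde\phi}(f,x,\eta)-\phi(0)-\sigma(r-\theta c)\le\xi.$$
If $f$ is non-robust, then $c\le r$ and $r\ge t/2$. Comparing $f$ with the constant $\beta$ gives
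$$\Delta\mathcal C_{\tilde\phi}\ge\sigma(1-\theta)\tfrac t2+\sigma\theta t-\xi=\sigma t\eta-\xi\ge(\sigma t-2\xi)\eta.$$
If $c<-r$, comparing $f$ with $-f$ gives
$$\Delta\mathcal C_{\tilde\phi}\ge\theta\big(\phi(-|c|-r)-\phi(|c|-r)\big)\ge\theta\big(\phi(-t)-\phi(0)\big)\ge\theta\sigma t.$$
The claim now follows from (1). ∎

**Proof of Corollary 9.** For part 1, we have $|f|\le\sqrt5\,\kappa$ on $D$, with $c=w\cdot x+b$ and $r=\gamma\|w\|$. Since $|b|\le|c|+\|w\|$,
$$\kappa\le\sqrt2\,\|w\|+|c|\le\frac{\sqrt2}{\gamma}(r+|c|).$$
So Theorem 8 applies with the bound $\sqrt5\,\kappa$ and with $t=\gamma\kappa/\sqrt2$. Differentiability at $0$ gives $\xi=o(\kappa)$, and hence $\sigma t>2\xi$ for small $\kappa$. For the hinge loss, $\xi=0$ in the stated range. For the logistic loss, $\sigma=\frac12$ and $\xi\le5\kappa^2/8$, so $\sigma t>2\xi$ when $\kappa\le\gamma/4$.

For part 2, the set is symmetric and contains the constant $\kappa$. Its members are non-zero analytic functions, so none vanishes on a ball. The quantity $\sup_{B(x,\gamma)}|f|$ is thus positive. It is continuous in $x$ and in the parameters, which range over compact sets, so it has a positive minimum $t$. Apply Theorem 8 with $\xi=0$. ∎

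### A.3. Conflicting examples and proof of Proposition 11

Two examples $(x,+1)$ and $(x',-1)$ *conflict at radius $\gamma'$* if $\|x-x'\|\le2\gamma'$. If they conflict at radius $\gamma$, evaluating $f$ at their midpoint shows that
$$m_f(x,+1)+m_f(x',-1)\le0.\tag{3}$$
The next lemma is the known transport duality for the adversarial risk (Bhagoji et al., 2019; Pydi and Jog, 2021). We prove it in the form we need.

**Lemma 18.** *Let $0\le\gamma'<1$.*

1. *The number $1-\mathcal R^*_{\gamma'}$ is the supremum of $P(I)$ over the measurable, or equivalently the compact, sets $I\subset\mathcal X\times\mathcal Y$ without conflicts at radius $\gamma'$. On each such compact set, some non-zero polynomial has margin at least $\frac12$ at that radius.*
2. *There is a finite measure $\pi$ on $\{(x,x')\in\mathcal X^2:\|x-x'\|\le2\gamma'\}$ such that every measurable $I$ satisfies*
$$P(I^c)\ge\mathcal R^*_{\gamma'}-\pi\{(x,x'):(x,+1)\in I,\ (x',-1)\in I\}.$$

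**Proof.** 1. The examples on which a hypothesis has positive margin form a set without conflicts. Conversely, by inner regularity it suffices to treat a compact $I$. Let $K^\pm$ be its two sections. Their closed $\gamma'$-neighborhoods are disjoint compact sets. Take a continuous function equal to $\pm1$ on these neighborhoods, and approximate it within $\frac12$ by a non-zero polynomial.

2. Let $P^\pm=P(\cdot\times\{\pm1\})$. Partition $\mathcal X$ into finitely many Borel cells of diameter at most $\epsilon$. Form a bipartite graph with a positive and a negative copy of each cell, weighted by $P^+$ and $P^-$. Join two copies if they contain conflicting examples. By part 1, every vertex cover has weight at least $\mathcal R^*_{\gamma'}$.

The max-flow min-cut theorem gives edge flows of total value at least $\mathcal R^*_{\gamma'}$ that respect the vertex weights. Spread each flow according to the product of the two conditional distributions on its cells. The resulting measure has marginals at most $P^\pm$ and is supported on pairs at distance at most $2\gamma'+2\epsilon$.

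Let $\pi$ be a weak limit point as $\epsilon\to0$. It has mass at least $\mathcal R^*_{\gamma'}$, marginals at most $P^\pm$, and the required support. The pairs with an example outside $I$ have $\pi$-measure at most $P(I^c)$, which proves the claim. ∎

**Proof of Proposition 11.** The function $\gamma\mapsto\mathcal R^*_\gamma$ is bounded and monotone. It is therefore continuous outside a countable set and differentiable almost everywhere. This proves the first sentence.

Now let $0<\delta<\gamma$, and let $I$ be compact and without conflicts at radius $\gamma-\delta$, with sections $K^\pm$. Write $N_a$ for the closed $a$-neighborhood of $K^-$. Removing the shell $S=N_{2\gamma}\setminus N_{2(\gamma-\delta)}$ from $K^+$ eliminates all conflicts at radius $\gamma$.

For $0<a<b$ we have $\operatorname{vol}N_a\ge(a/b)^d\operatorname{vol}N_b$ (Kneser, 1951). For finite $K^-$, this follows by contracting each Voronoi cell toward its center, and the compact case follows by approximation with finite nets. Hence
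$$\operatorname{vol}S\le\frac{d\delta}{\gamma}\operatorname{vol}B(0,3).$$
By Lemma 18, $\Omega(\delta)$ is at most the supremum of the input probabilities of sets of at most this volume. That supremum tends to zero if the marginal has a density, and it is $O(\delta)$ if the density is bounded. ∎

### A.4. Proof of Theorems 12 and 13 and Corollaries 14 and 15

Let $\phi$ be classical, and let $v$ be minus its right derivative. The function $v$ is non-negative and non-increasing. For $f\in\mathcal H_{\rm all}$, write
$$m=m_f,\qquad F(u)=P(m\le u)-\mathcal R^*_\gamma.$$
Splitting by label shows that
$$F(u)+F(-u)=\mathcal R_\gamma(f-u)+\mathcal R_\gamma(f+u)-2\mathcal R^*_\gamma\ge0.\tag{4}$$
Moreover, $F\ge-\frac12$, and the non-negative function $v(-u)-v(u)$ has integral $2J(t)$ over $[0,t]$. Consequently,
$$\int_{-t}^tF(u)v(u)\,du\ge\int_0^t\big(F(u)+F(-u)\big)v(u)\,du-J(t).\tag{5}$$

The next lemma pushes $f$ away from zero in the direction of a nearly optimal classifier. Its level-set decomposition is in the spirit of Bungert et al. (2023), and its exchange step resembles that of Nemhauser and Trotter (1975).

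**Lemma 19.** *For every $f\in\mathcal H_{\rm all}$ and $t,\epsilon>0$, there is $g\in\mathcal H_{\rm all}$ with $|g|\ge t$ everywhere and*
$$\mathcal R_{\tilde\phi}(f)-\mathcal R_{\tilde\phi}(g)\ge\int_{-t}^tF(u)v(u)\,du-\epsilon\,\phi(-t).$$

**Proof.** Choose $h$ with $\mathcal R_\gamma(h)\le\mathcal R^*_\gamma+\epsilon$, and let $A=\{m_h>0\}$. Define $g=\max\{f,t\}$ where $h>0$, and $g=\min\{f,-t\}$ elsewhere. Then $m_g=\max\{m,t\}$ on $A$, and $m_g\ge\min\{m,-t\}$ everywhere. Since $\phi(a)-\phi(b)=\int_a^bv$, Fubini's theorem gives
$$\mathcal R_{\tilde\phi}(f)-\mathcal R_{\tilde\phi}(g)\ge\int_{-\infty}^tP(A\cap\{m\le u\})\,v(u)\,du-\int_{-t}^\infty P(A^c\cap\{m>u\})\,v(u)\,du.$$

For $|u|<t$, the difference of the two probabilities is $P(m\le u)-P(A^c)$, which is at least $F(u)-\epsilon$.

For $u>t$, consider the set $(A\cap\{m>-u\})\cup\{m>u\}$. It has no conflicts. Indeed, $A$ has none, and by (3) any example conflicting with $\{m>u\}$ has $m<-u$. By Lemma 18, its probability is at most $P(A)+\epsilon$. Equivalently,
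$$P(A^c\cap\{m>u\})\le P(A\cap\{m\le-u\})+\epsilon.$$
Since $v(-u)\ge v(u)$, the levels $-u$ and $u$ together contribute at least $-\epsilon v(u)$.

The errors sum to $\epsilon\int_{-t}^\infty v\le\epsilon\,\phi(-t)$. ∎

Let $E_t(f)$ be the set of pairs $(x,x')$ for which both $m_f(x,+1)$ and $m_f(x',-1)$ lie in $(-t,0]$. As in Frank and Niles-Weed (2023), we test a hypothesis against an optimal dual solution.

**Lemma 20.** *Let $0\le\delta\le\gamma$, and let $\pi$ be given by Lemma 18 at radius $\gamma-\delta$. For all $f\in\mathcal H_{\rm all}$ and $t>0$,*
$$\mathcal R_\gamma(f)-\mathcal R^*_\gamma\le\frac{\mathcal R_{\tilde\phi}(f)-\mathcal R^*_{\tilde\phi}+J(t)}{\phi(0)-\phi(t)}+\Omega(\delta)+\pi(E_t(f)).$$

**Proof.** For $0<u<t$, let $I=\{-u<m\le0\}\cup\{m>u\}$. By (3), every conflicting pair inside $I$ belongs to $E_t(f)$. Also,
$$P(I^c)=P(m\le-u)+P(m\le u)-\mathcal R_\gamma(f).$$
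Part 2 of Lemma 18 therefore gives
$$F(u)+F(-u)\ge\mathcal R_\gamma(f)-\mathcal R^*_\gamma-\Omega(\delta)-\pi(E_t(f)).$$
Insert this in (5), and use $\int_0^tv=\phi(0)-\phi(t)>0$. By Lemma 19 with $\epsilon\to0$, the left side of (5) is at most $\mathcal R_{\tilde\phi}(f)-\mathcal R^*_{\tilde\phi}$. ∎

**Proof of Theorem 12.** *Sufficiency.* Let $(f_n)$ be a minimizing sequence in $\mathcal H$. By richness, $\mathcal R_{\tilde\phi}(f_n)\to\mathcal R^*_{\tilde\phi}$. Take $\delta=0$ for part 1 and $\delta>0$ for part 2, and set $E_t=\bigcup_nE_t(f_n)$.

A pair that lies in $E_t$ for every $t>0$ has gap zero, and $\pi$ is supported on pairs with positive gap. So $\pi(E_t)\to0$ as $t\downarrow0$. Lemma 20 gives
$$\limsup_n\mathcal R_\gamma(f_n)-\mathcal R^*_\gamma\le\frac{J(t)}{\phi(0)-\phi(t)}+\Omega(\delta)+\pi(E_t).$$
Let $t\downarrow0$, and then $\delta\downarrow0$ in part 2. We obtain $\mathcal R_\gamma(f_n)\to\mathcal R^*_\gamma$. In particular, this limit equals $\mathcal R^*_{\ell_\gamma,\mathcal H}$.

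*Necessity.* Suppose that $\|x-x'\|\le2\gamma$ and $\operatorname{gap}(x,x')=0$. Let $P$ be uniform on $(x,+1)$ and $(x',-1)$. By (3) and Jensen's inequality, every surrogate risk is at least $\phi(0)$. A sequence attaining the zero gap has surrogate risk tending to $\phi(0)$ and adversarial error $1$.

Richness for the point mass at $(x,+1)$ gives a hypothesis with positive margin there. Hence $\mathcal R^*_{\ell_\gamma,\mathcal H}\le\frac12$, and consistency fails for $P$. If $\|x-x'\|<2\gamma$, then $\mathcal R^*_{\gamma'}=\frac12$ for all $\gamma'$ near $\gamma$, so $\gamma$ is a continuity radius of $P$. ∎

**Proof of Theorem 13.** Suppose that $\|x-x'\|\le2(\gamma-\delta)$, and let $z\in\mathcal X$ be the midpoint. The ball $B(z,\delta)$ lies in both perturbation balls, so $m_f(x,+1)\le f\le-m_f(x',-1)$ on it. If $(x,x')\in E_t(f)$, this gives $\sup_{B(z,\delta)}|f|<t$, contrary to the assumption. Thus $\pi(E_t(f))=0$ in Lemma 20. ∎

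**Proof of Corollary 14.** Suppose that $\mathcal R_\gamma(f_n)-\mathcal R^*_\gamma\ge\epsilon>0$ along a subsequence. Fix $\delta>0$ with $\Omega(\delta)\le\epsilon/3$. For each sufficiently small $t$, the right side of Theorem 13 is below $\epsilon$ for large $n$. The assumption of that theorem must then fail for $f_n$.

Hence there are $z_n\in\mathcal X$ with $\sup_{B(z_n,\delta)}|f_n|\to0$. Along a further subsequence, $z_n\to z$, and $f_n\to0$ uniformly on $B(z,\delta/2)$. ∎

**Proof of Corollary 15.** The implication 3 ⇒ 2 follows from richness and Corollary 14. The implication 2 ⇒ 1 holds because $\Omega=0$ when the input marginal is a point mass.

For 1 ⇒ 3, richness for point masses makes every point distinguishing at every radius. If $\mathcal H$ collapses on $B(z,\delta)$, it contains a function vanishing there. Corollary 6 then rules out calibration at radius $\delta$. ∎

### A.5. Proof of Theorem 16 and Proposition 17

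**Lemma 21.** *If $f\in\mathcal H^\kappa_{\rm tr}$, $z\in\mathcal X$ and $0<\delta<1$, then $\sup_{B(z,\delta)}|f|\ge\kappa\delta$.*

**Proof.** Suppose not, and choose $\lambda<\kappa$ with $\sup_{B(z,\delta)}|f|<\lambda\delta$. By symmetry, assume $f(z)\ge0$. The function $f(x)-\lambda\|x-z\|$ is non-negative at $z$ and negative on the boundary of the ball. It therefore has an interior maximizer $x^*$. Near $x^*$ we have $f(x)-f(x^*)\le\lambda\|x-x^*\|$, so $\|\nabla f(x^*)\|\le\lambda<\kappa$. Since also $|f(x^*)|<\kappa$, this contradicts $f\in\mathcal H^\kappa_{\rm tr}$. ∎

**Lemma 22.** *For every classical $\phi$ and every $P$, we have $\mathcal R^*_{\tilde\phi,\mathcal H^\kappa_{\rm tr}}\le\mathcal R^*_{\tilde\phi}+J(\kappa)$.*

**Proof.** Fix $\tau>\kappa$. By Lemma 19, (4) and (5), the infimum of $\mathcal R_{\tilde\phi}$ over the functions with $|g|\ge\tau$ is at most $\mathcal R^*_{\tilde\phi}+J(\tau)$. Since $J$ is continuous, it suffices to prove $\mathcal R^*_{\tilde\phi,\mathcal H^\kappa_{\rm tr}}\le\mathcal R_{\tilde\phi}(g)$ for each such $g$. Let $M=\sup|g|$, so that $\tau\le|m_g|\le M$. Fix $0<\epsilon<\min\{1,(\tau-\kappa)/2\}$.

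*Step 1: a continuous function.* By Lusin's theorem, there is a compact $K\subset\mathcal X\times\mathcal Y$ with non-empty sections $K^\pm$ such that $P(K^c)\le\epsilon$ and $m_g$ is continuous on $K$. For $\lambda>0$, define
$$h(z)=\max\Big\{-M,\ \max_{x\in K^+}\big[m_g(x,+1)-\lambda(\|z-x\|-\gamma)_+\big]\Big\}.$$
This function is continuous, $|h|\le M$, and $m_h(x,+1)\ge m_g(x,+1)$ on $K^+$. For $x'\in K^-$ and $z\in B(x',\gamma)$,
$$h(z)+m_g(x',-1)\le\max_{x\in K^+}\big[m_g(x,+1)+m_g(x',-1)-\lambda(\|x-x'\|-2\gamma)_+\big]_+.$$
The pairs in $K^+\times K^-$ whose margins sum to at least $\epsilon/2$ form a compact set. By (3), $\|x-x'\|-2\gamma$ is bounded below on this set by a positive number. So, for large $\lambda$, the right side is at most $\epsilon/2$, and $m_h\ge m_g-\epsilon/2$ on $K$.

*Step 2: a polynomial.* By the theorems of Weierstrass and Sard, there is a polynomial $p$ that has $0$ as a regular value and satisfies $|p-h|\le\epsilon/2$ on $D$. Then $m_p\ge m_g-\epsilon$ on $K$. By compactness, there is $a>0$ such that $\|\nabla p\|\ge a$ at every point of $D$ where $|p|\le a$.

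*Step 3: a transverse function.* Let $\Lambda=\max\{1,\kappa/a\}$. Choose an odd non-decreasing $C^1$ function $\psi$ with
$$\psi(u)=\Lambda u\ \text{ for }|u|\le\kappa/\Lambda,\qquad\psi(u)=u\ \text{ for }|u|\ge(\tau+\kappa)/2.$$
Set $f=\psi\circ p$. Where $|p|\ge\kappa/\Lambda$, we have $|f|\ge\kappa$. Elsewhere, $\|\nabla f\|\ge\Lambda a\ge\kappa$. So $f\in\mathcal H^\kappa_{\rm tr}$.

On $K$, we have $m_f=\psi(m_p)\ge\psi(m_g-\epsilon)=m_g-\epsilon$. Everywhere, $m_f\ge-M-1$. Hence
$$\mathcal R_{\tilde\phi}(f)\le\mathcal R_{\tilde\phi}(g)+\epsilon\,v(-M-1)+\epsilon\,\phi(-M-1).$$
Letting $\epsilon\to0$ completes the proof. ∎

**Proof of Theorem 16.** Let $f\in\mathcal H^\kappa_{\rm tr}$ have excess surrogate risk $\Delta$ within $\mathcal H^\kappa_{\rm tr}$. Theorem 13 and Lemmas 21 and 22 give, for $0<\delta\le\gamma$,
$$\mathcal R_\gamma(f)-\mathcal R^*_\gamma\le\frac{\Delta+J(\kappa)+J(\kappa\delta)}{\phi(0)-\phi(\kappa\delta)}+\Omega(\delta).\tag{6}$$

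In part 1, $J(\kappa)=0$, so Lemma 22 gives richness. By Lemma 21, the set collapses on no ball. In particular it is closed at zero, and Corollary 15 applies. The right side of (6) is at most $\Delta/(\kappa\delta)+L\delta$. Take $\delta=\min\{\gamma,\sqrt{\Delta/(\kappa L)}\}$, or let $\delta\downarrow0$ if $\Delta=0$.

In part 2, fix $\delta$. The numerator in (6) is $o(\kappa_n)$, and the denominator is asymptotic to $|\phi'(0)|\kappa_n\delta$. So the limit superior of the excess adversarial error is at most $\Omega(\delta)$. Let $\delta\downarrow0$.

For the last statement, let $f\in\mathcal H^\kappa_{\rm tr}$. Then $(1+\epsilon)f$ lies in the $C^1$-interior of $\mathcal H^\kappa_{\rm tr}$, and $\mathcal R_{\tilde\phi}$ is continuous in the supremum norm. Intersecting with a dense subset therefore leaves the infimum unchanged, and the arguments above apply. ∎

**Proof of Proposition 17.** 1. Let $0\le a<\gamma$ and $0<q\le1$. Put mass $q/2$ on each of $((\gamma-a)e_1,+1)$ and $(-(\gamma-a)e_1,-1)$, and mass $1-q$ on $(e_1,+1)$. Only the first two examples conflict. Hence
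$$\mathcal R^*_\gamma=\tfrac q2,\qquad\Omega(\delta)=\tfrac q2\,\mathbb 1_{\delta>a},\qquad\mathcal R^*_{\tilde\phi}\ge q,$$
where the last inequality follows from (3).

Take $f(x)=\psi(x_1)$, where $\psi$ is $C^1$, $\psi'\ge\kappa$, $\psi(u)=\kappa u$ for $|u|\le\gamma$, and $\psi(1-\gamma)\ge1$. Then $f\in\mathcal H^\kappa_{\rm tr}$, $\mathcal R_\gamma(f)=q$ and $\mathcal R_{\tilde\phi}(f)=q(1+\kappa a)$. The choice $a=0$, $q=1$ proves the first claim. The choice $a=\sqrt{\Delta/(2L\kappa)}$, $q=2La$ proves the second.

2. Let $\psi\colon\mathbb R\to[-1,1]$ be odd and continuous, with $\psi(1)=-1$ and $\psi=1$ on $[2,\infty)$. Let $\mathcal H$ consist of the functions $f=\psi\circ p$, where $p$ is continuous and $\max_{B(x,\gamma)}|p|\ge2$ for all $x\in\mathcal X$.

If $m_f(x,+1)>-1$, the interval $p(B(x,\gamma))$ avoids both $1$ and $(-\infty,-2]$. It therefore meets $[2,\infty)$ and lies in $(1,\infty)$. Likewise, $m_f(x',-1)>-1$ forces $p<-1$ on $B(x',\gamma)$. So one margin of each conflicting pair equals $-1$, and the gap of every such pair is at least $1$.

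It remains to check richness. By (4), every hypothesis has hinge risk at least $\int_{-1}^1P(m\le u)\,du\ge2\mathcal R^*_\gamma$. Let $p$ be a polynomial from Lemma 18, with margin at least $\frac12$ on a set of probability at least $1-\mathcal R^*_\gamma-\epsilon$. Since $p$ vanishes on no ball and $\mathcal X$ is compact, $\psi\circ(kp)\in\mathcal H$ for large $k$. For such $k\ge4$, its hinge risk is at most $2(\mathcal R^*_\gamma+\epsilon)$. Thus $\mathcal H$ is rich, and Theorem 12 applies. ∎
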